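# Minimax Regret for Adaptive Training with Bandit Sampling, from Convex to Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit sampling lets an optimizer concentrate on informative training samples. The regret bounds of AdaBeliefBS and SAdamBS capture little of this benefit: the first keeps a $d\sqrt T$ term that sampling does not reduce, and the second gains only inside a logarithm. We draw each sample according to the regret it has caused, and we prove one theorem that strengthens both bounds. Up to an absolute constant, our algorithm matches the best joint choice of coordinate-wise step sizes and a switching sequence of sampling distributions, at the price of one epoch per switch. For convex losses on a box, this is the minimax regret for every matrix of per-sample, per-coordinate gradient bounds. For strongly convex losses, the coefficient of $\log T$ is proportional to the squared average Lipschitz constant, which is also optimal.**

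***Index Terms*—Bandit Sampling, Convex Optimization, Minimax Regret, Strong Convexity.**

## I. Introduction

Training on a large dataset calls for two kinds of adaptivity. Optimizers such as Adam [2], AdaBelief [3] and SAdam [4] adapt the step size to each coordinate. Bandit sampling [5] adapts the mini-batch to the importance of each sample.

Zhou et al. [1] combined the two in AdaBeliefBS and SAdamBS. Consider $N$ samples, batch size $K$, dimension $d$ and horizon $T$. Their convex bound (Theorem 1 and Corollary 1 there) is, with hyperparameters and the diameters of the domains suppressed, of order

$$
dG_\infty\sqrt T+\frac{\sqrt{d\log T}}{N\sqrt K}\Big(\sqrt M+\frac{L(NT)^{1/4}}{p_{\min}}\Big),\qquad M=\min_{p\ge p_{\min}}\sum_{t,j}\frac{\mathbb E\|g_t^j\|^2}{p^j}. \tag{1}
$$

Here $g_t^j$ is the gradient of sample $j$ at time $t$, and $G_\infty$ and $L$ are gradient bounds. For $\lambda$-strongly convex losses, their Theorem 4 with the standard SAdam schedule has worst-case order $(dG_\infty^2/\lambda)\log T$. The learned distribution improves only the argument of the logarithm.

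These bounds rest on a sampler that minimizes Euclidean variance. That is the wrong target for a coordinate-wise optimizer, and even its exact minimizer can lose a factor of order $d^{1/4}$ in the coordinate-wise bound. The right target depends on the step sizes, which in turn depend on the samples drawn. We resolve this circularity by charging the growth of the regret bound to the samples that cause it. The contributions are the following.

- We prove one regret bound for all $\lambda\ge0$ (Theorem 2). It competes with every piecewise constant sequence of distributions. The algorithm needs no horizon, gradient bound, $p_{\min}$ or number of switches.
- For convex losses, we remove $\sqrt{\log T}$ from (1), replace both $dG_\infty\sqrt T$ and $\sqrt{dM}$ by coordinate-wise quantities, and make the cost of learning the distribution independent of $T$. A lower bound matches every term (Theorem 3).
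- For strongly convex losses, we reduce the coefficient of $\log T$ to $O(\bar L^2/\lambda)$, where $\bar L$ is the average Lipschitz constant of the samples. We also prove matching lower bounds (Theorems 4 and 5).
- We extend the sampler to a class of optimizers that includes full-matrix AdaGrad (Theorem 6). For this class, we answer the question in the conclusion of [1] of whether bandit sampling helps training algorithms in general.

Our algorithm changes both the sampler and the step rule of [1]. Its absolute constants are large and have not been optimized.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $0/0=0$. The coordinates are partitioned into blocks, and $x_b$ is block $b$ of $x$. Singleton blocks give Adam-type steps, while a single block gives a scalar step size. For block weights $H$, we write $\|x\|_H^2=\sum_bH_b\|x_b\|^2$. An epoch has $T_0=\lceil N/K\rceil$ rounds, where $1\le K\le N$.

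## II. Related Work

### A. Adaptive Gradient Optimization Algorithms

Coordinate-wise regret bounds go back to AdaGrad [6], and [4] gave logarithmic bounds for a variant of Adam. Our optimizer is assembled from known parts. The recursion that interpolates between convex and strongly convex step sizes follows [7]. The update is optimistic mirror descent [8] in the single-projection form of [9], with momentum as the prediction; see [10] for optimism in Adam-type methods. The auxiliary sequence in the proof of Theorem 1 adapts a device of [11].

### B. Sampling Methods

When the Lipschitz constants are known, sampling in proportion to them is classical [12]. DASGrad [13] samples by preconditioned gradient norms, but its optimal probabilities involve the gradients of all samples.

Bandit samplers were developed in [14], [15] and used in [1], [5]. The method of [15] attains three times the best fixed cumulative variance plus a term of order $\sqrt T$. The strongest static guarantee over the whole simplex that we know is the additive $\tilde O(N^{1/3}T^{2/3})$ of [16], whose dependence on the batch size was improved in [17]. Changing distributions are treated in [18] for smooth losses with decreasing step sizes, and in [19] under a variation budget.

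These bandit guarantees concern variance in a fixed norm, and their overhead grows polynomially with $T$. Several have leading constant one for that variance, which we do not claim. In exchange for a constant factor, we compete with the sampler and the preconditioner jointly and pay no overhead that grows with $T$. Our lower bounds build on the testing arguments of [21] and on the quadratic losses familiar from logarithmic lower bounds [22].

## III. Preliminaries

### A. Online Learning

Let $\mathcal F\subset\mathbb R^d$ be compact and convex, with $\|x_b-y_b\|\le D_b$ for all $x,y\in\mathcal F$, where $D_b>0$. In round $t$, the learner chooses $x_t\in\mathcal F$ and a distribution $p_t$. An adversary who sees the past chooses convex losses $f_t^1,\dots,f_t^N$ with uniformly bounded gradients. The learner then draws $K$ indices and observes $g_t^j=\nabla f_t^j(x_t)$ for those indices only.

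The average $f_t=\frac1N\sum_jf_t^j$ is $\lambda$-strongly convex for a known $\lambda\ge0$, and $g_t=\frac1N\sum_jg_t^j$. We put $\mu=\lambda/2$. The regret is

$$
R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^Tf_t(x).
$$

We write $\mathbb E_t$ for expectation conditional on everything before the draws of round $t$.

### B. Mini-batch Gradient Descent

We use stratified sampling [20]. Split $[0,1)$ into consecutive intervals of lengths $p_t^1,\dots,p_t^N$. Independently for $k=1,\dots,K$, draw a uniform point of $[(k-1)/K,k/K)$, and let $J_k$ index the interval that contains it. Set

$$
\hat G_t=\sum_{k=1}^K\hat g_t^k,\qquad \hat g_t^k=\frac{g_t^{J_k}}{KNp_t^{J_k}}.
$$

The number $n_t^j$ of draws of $j$ satisfies $\mathbb E_tn_t^j=Kp_t^j$ and $n_t^j\le Kp_t^j+2$. In particular, $\mathbb E_t\hat G_t=g_t$. We always keep $p_t^j\ge1/(2N)$, so the weights $\omega_t^j=n_t^j/(KNp_t^j)^2$ obey

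$$
\mathbb E_t\omega_t^j=\frac1{KN^2p_t^j},\qquad \omega_t^j\le\frac2{KN}+\frac8{K^2}\le\frac{10}{K^2}. \tag{2}
$$

## IV. Bandit Sampling for Convex Optimization

This section presents the algorithm, proves the main theorem for all $\lambda\ge0$, and then specializes to $\lambda=0$. Define

$$
A_b(h,v)=\tfrac12\Big(h+\mu+\sqrt{(h+\mu)^2+4v/D_b^2}\Big).
$$

As in AdaBelief, the step size responds to the gap between the gradient and the momentum. A second accumulator $Q$ determines the *charge* $c_t^j$ of each drawn sample. Undrawn samples have charge zero.

**Algorithm 1** AdaBelief with charge sampling (AdaBeliefCS)

**Input:** $\beta\in[0,1]$, $\lambda$, $(D_b)$.
**Initialize:** $x_1\in\mathcal F$, $m_0=0$, $H_0=Q_0=0$, and $p_1$ uniform.
**For** $t=1,2,\dots$:

1. Draw a mini-batch from $p_t$ and compute $\hat G_t$.
2. Set $e_t=\hat G_t-m_{t-1}$ and $m_t=\beta m_{t-1}+(1-\beta)\hat G_t$.
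3. Set $H_{t,b}=A_b(H_{t-1,b},\|e_{t,b}\|^2)$.
4. Set $x_{t+1}=\arg\min_{x\in\mathcal F}\{\langle m_t+e_t,x\rangle+\frac12\|x-x_t\|_{H_t}^2\}$, breaking ties by least norm.
5. Set $Q_{t,b}=A_b(Q_{t-1,b},\sum_j\omega_t^j\|g_{t,b}^j\|^2)$ and $c_t^j=\omega_t^j\sum_b\|g_{t,b}^j\|^2/Q_{t,b}$.
6. Set $p_{t+1}=\mathit{update}(c_t)$.

The key property of the accumulator is that every part of its input obeys a bound of its own.

**Lemma 1:** Let $h_0=0$ and $h_t=A_b(h_{t-1},v_t)$ with $v_t\ge0$. For every $\eta>0$ and all $0\le v_t'\le v_t$,

$$
h_t-h_{t-1}=\mu+\frac{v_t}{D_b^2h_t},\qquad \sum_t\frac{v_t'}{h_t}\le D_b^2\eta+\sum_t\frac{v_t'}{\eta+\mu t}.
$$

*Proof.* The identity is the quadratic equation solved by $A_b$. It gives $D_b^2(h_t-\mu t)=\sum_{\tau\le t}v_\tau/h_\tau$. The rounds with $h_t-\mu t\le\eta$ therefore form an initial interval and contribute at most $D_b^2\eta$. In all other rounds, $h_t>\eta+\mu t$. ■

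For positive block weights $\eta$ and a vector sequence $(z_t)$, put

$$
B(\eta)=\sum_bD_b^2\eta_b,\qquad \|z\|_{\eta,t}^2=\sum_b\frac{\|z_b\|^2}{\eta_b+\mu t},\qquad \Psi(z)=\inf_\eta\Big\{B(\eta)+\sum_{t=1}^T\|z_t\|_{\eta,t}^2\Big\}.
$$

Up to a constant, $\Psi$ is the usual regret bound for the best step sizes of the form $1/(\eta_b+\mu t)$. Let $\bar m_0=0$ and $\bar m_t=\beta\bar m_{t-1}+(1-\beta)g_t$. Then $\delta_t=g_t-\bar m_{t-1}$ is the prediction error of the full gradient.

**Theorem 1:** For any *update* rule that keeps $p_t^j\ge1/(2N)$,

$$
\mathbb ER(T)\le3\,\mathbb E\Psi(\delta)+63\,\mathbb E\Gamma,\qquad\text{where }\Gamma=\sum_{t,j}c_t^j.
$$

*Proof. Step 1: a deterministic inequality.* Let $G_t$ and $m_t$ be arbitrary vectors with $m_0=0$, put $e_t=G_t-m_{t-1}$, and apply lines 3 and 4 with any choice of minimizer. We claim that for all $x\in\mathcal F$,

$$
\sum_t\Big(\langle G_t,x_t-x\rangle-\frac\mu2\|x_t-x\|^2\Big)\le\Psi(e). \tag{3}
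$$

We may take $m_T=0$, since this changes only $x_{T+1}$. Shifting the index of the momentum terms gives

$$
\sum_t\langle G_t,x_t-x\rangle=\sum_t\big(\langle e_t,x_t-x_{t+1}\rangle+\langle m_t+e_t,x_{t+1}-x\rangle\big).
$$

The optimality condition for $x_{t+1}$ gives

$$
2\langle m_t+e_t,x_{t+1}-x\rangle\le\|x_t-x\|_{H_t}^2-\|x_{t+1}-x\|_{H_t}^2-\|x_{t+1}-x_t\|_{H_t}^2.
$$

By Young's inequality and telescoping,

$$
\sum_t\langle G_t,x_t-x\rangle\le\frac12\sum_{t,b}\frac{\|e_{t,b}\|^2}{H_{t,b}}+\frac12\sum_t\|x_t-x\|^2_{H_t-H_{t-1}}.
$$

The identity in Lemma 1 now bounds the left side of (3) by $\sum_{t,b}\|e_{t,b}\|^2/H_{t,b}$. The inequality in Lemma 1 bounds this by $\Psi(e)$.

*Step 2: the comparator chosen in hindsight.* Let $\xi_t=\hat G_t-g_t$, $H_0'=0$ and $H'_{t,b}=A_b(H'_{t-1,b},\|\xi_{t,b}\|^2)$. For the analysis only, define $y_1=x_1$ and

$$
y_{t+1}=\arg\min_{y\in\mathcal F}\Big\{-\langle\xi_t,y\rangle+\frac\mu2\|y-x_{t+1}\|^2+\frac12\|y-y_t\|^2_{H_t'}\Big\}.
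$$

This point satisfies the optimality condition of line 4 for the inputs $G_t'=-\xi_t+\mu(y_t-x_t)$ and $m_{t-1}'=\mu(y_t-x_t)$, whose difference is $-\xi_t$. Hence (3) applies to $(y_t)$. Since $2\langle y_t-x_t,y_t-x\rangle-\|y_t-x\|^2\ge-\|x_t-x\|^2$, it yields

$$
\sum_t\Big(-\langle\xi_t,y_t-x\rangle-\frac\mu2\|x_t-x\|^2\Big)\le\Psi(\xi). \tag{4}
$$

Strong convexity gives $f_t(x_t)-f_t(x)\le\langle g_t,x_t-x\rangle-\mu\|x_t-x\|^2$. Adding (3) for $G_t=\hat G_t$ to (4), we get

$$
R(T)\le\Psi(e)+\Psi(\xi)+\sum_t\langle\xi_t,y_t-x_t\rangle.
$$

The last sum has mean zero, because $x_t$ and $y_t$ are determined before round $t$.

Next, $e_t=\delta_t+\xi_t-\zeta_t$ with $\zeta_t=(1-\beta)\sum_{\tau<t}\beta^{t-1-\tau}\xi_\tau$. These averaging weights sum to at most one over either index, and $\|\cdot\|_{\eta,t}$ is nonincreasing in $t$. Jensen's inequality thus gives $\Psi(\zeta)\le\Psi(\xi)$. Adding the weights $\eta$ of three sequences shows that $\Psi(z+z'+z'')\le3(\Psi(z)+\Psi(z')+\Psi(z''))$. Consequently,

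$$
\mathbb ER(T)\le3\,\mathbb E\Psi(\delta)+7\,\mathbb E\Psi(\xi). \tag{5}
$$

*Step 3: the charges control the noise.* Fix a block $b$. With $a=Q_{t-1,b}+\mu$, let

$$
\psi_t(v)=\frac v{A_b(Q_{t-1,b},v)}=\frac{D_b^2}2\Big(\sqrt{a^2+4v/D_b^2}-a\Big).
$$

This function is determined before round $t$. It is concave with $\psi_t(0)=0$, and $z\mapsto\psi_t(\|z\|^2)$ is convex. Put

$$
\Gamma_b=\sum_t\psi_t\Big(\sum_k\|\hat g_{t,b}^k\|^2\Big),\qquad Y_b=\sum_t\psi_t(\|\xi_{t,b}\|^2),
$$

so that $\sum_b\Gamma_b=\Gamma$. The $K$ draws are conditionally independent. Symmetrization with independent uniform signs $\sigma_k$, followed by concavity, gives

$$
\mathbb E_t\psi_t(\|\xi_{t,b}\|^2)\le\mathbb E_t\psi_t\Big(4\Big\|\sum_k\sigma_k\hat g_{t,b}^k\Big\|^2\Big)\le4\,\mathbb E_t\psi_t\Big(\sum_k\|\hat g^k_{t,b}\|^2\Big).
$$

Thus $\mathbb EY_b\le4\,\mathbb E\Gamma_b$. By Lemma 1, $A_b(Q_{t-1,b},\|\xi_{t,b}\|^2)\le\mu t+(\Gamma_b+Y_b)/D_b^2$ for every $t$. Letting $\eta_b$ decrease to $(\Gamma_b+Y_b)/D_b^2$ shows that $\Psi(\xi)\le\sum_b(\Gamma_b+2Y_b)$. Hence $\mathbb E\Psi(\xi)\le9\,\mathbb E\Gamma$, and (5) finishes the proof. ■

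It remains to keep the total charge small. The following rule samples in proportion to accumulated charges. It restarts once those charges outweigh the largest individual ones.

**Algorithm 2** The rule $\mathit{update}(c_t)$

**State:** numbers $u^j,w^j$, initially zero, with sums $u=\sum_ju^j$ and $w=\sum_jw^j$.

1. Set $u^j\leftarrow u^j+c_t^j$ and $w^j\leftarrow\max\{w^j,c_t^j\}$ for all $j$.
2. If $u>4w$, reset all $u^j$ and $w^j$ to zero.
3. Return $p_{t+1}^j=\frac1{2N}+\frac{u^j}{2u}$, or the uniform distribution if $u=0$.

With a sum tree, sampling and updating take $O(K\log N)$ amortized time per round.

A *schedule* is a partition of the rounds into intervals $I_1,\dots,I_S$, called segments, together with distributions $q_t$ that are constant on each segment. We call a pair $(t,j)$ *covered* if $p_t^j\ge q_t^j/8$.

**Lemma 2:** For all nonnegative charges and every schedule, Algorithm 2 satisfies

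$$
\sum_{t,j}c_t^j\le2\sum_{(t,j)\text{ covered}}c_t^j+10\sum_{r=1}^S\sum_j\max_{t\in I_r}c_t^j.
$$

*Proof.* The resets divide time into phases. For a given phase, let $u,w,w^j$ denote the final values before any reset. Its total charge is $u$. We have $u\le5w$, because the total before its last round is at most $4w$ and that round adds at most $w$.

Call a phase regular if it ends in a reset and lies in one segment, with distribution $q$, say. Then $w<u/4$. Just before a round in which $j$ is uncovered, its accumulated charge is at most $q^ju/4$, by line 3. Considering the last such round, we see that the uncovered charges of $j$ total at most $q^ju/4+w^j$. Their sum over $j$ is at most $u/2$. So at least half the charge of a regular phase is covered.

An irregular phase that meets a segment contains the first or the last round of that segment. Each segment therefore meets at most two irregular phases. The value $w$ of a phase is at most the sum of $\sum_j\max_{t\in I_r}c_t^j$ over the segments it meets. Summing $u\le5w$ over the irregular phases gives the second term. ■

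We can now state the main result.

**Theorem 2 (main theorem):** Fix any deterministic schedule, and let $t_r$ be the first round of $I_r$. Let $\mathcal G_r^j$ be deterministic sets with $g_t^j\in\mathcal G_r^j$ almost surely for $t\in I_r$. For every $\lambda\ge0$, $\beta\in[0,1]$ and positive $\eta$, AdaBeliefCS satisfies

$$
\mathbb ER(T)\le C\Big[B(\eta)+\sum_{t=1}^T\mathbb E\|\delta_t\|_{\eta,t}^2+V(\eta)+U(\eta)\Big], \tag{6}
$$

where $C=12600$ and

$$
V(\eta)=\frac1{KN^2}\sum_{t=1}^T\sum_j\frac{\mathbb E\|g_t^j\|^2_{\eta,t}}{q_t^j},\qquad U(\eta)=\frac1{KN}\sum_{r=1}^S\sum_{t=t_r}^{t_r+T_0-1}\sum_j\sup_{g\in\mathcal G_r^j}\|g\|^2_{\eta,t}.
$$

The term $V$ is the cost of sampling from the schedule. The term $U$ is the worst-case cost of one epoch of uniform sampling per segment. The algorithm knows neither the schedule, nor $\eta$, nor the sets $\mathcal G_r^j$.

*Proof.* Applying Lemma 1 in each block shows that, pathwise and for every set $P$ of pairs,

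$$
\sum_{(t,j)\in P}c_t^j\le B(\eta)+\sum_{(t,j)\in P}\omega_t^j\|g_t^j\|_{\eta,t}^2. \tag{7}
$$

Whether $(t,j)$ is covered is determined before round $t$. By (2) and (7), the expected covered charge is at most $B(\eta)+8V(\eta)$.

For each $(r,j)$ with a positive maximum in Lemma 2, choose a round $\tau_r^j\in I_r$ that attains it. Let $\tau^j$ be the first round in which $j$ is ever drawn. Then $\tau_r^j\ge\max\{t_r,\tau^j\}$, so $t_r+\tau^j-1\le2\tau_r^j$. Write $\phi_r^j(t)=\sup_{g\in\mathcal G_r^j}\|g\|^2_{\eta,t}$. By (2) and (7),

$$
\sum_{r,j}\max_{t\in I_r}c_t^j\le B(\eta)+\frac{20}{K^2}\sum_r\sum_{j:\,\tau^j\le T}\phi_r^j(t_r+\tau^j-1). \tag{8}
$$

Until $j$ is first drawn, $u^j=0$ and $p_t^j\le1/N$. Hence $\Pr(\tau^j=t)\le K/N$ for every $t$. Since $\phi_r^j$ is nonincreasing and $T_0K/N\ge1$,

$$
\mathbb E\big[\phi_r^j(t_r+\tau^j-1);\,\tau^j\le T\big]\le\frac KN\sum_{t=t_r}^{t_r+T_0-1}\phi_r^j(t).
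$$

The mean of (8) is thus at most $B(\eta)+20U(\eta)$. Lemma 2 gives $\mathbb E\Gamma\le12B(\eta)+16V(\eta)+200U(\eta)$, and Theorem 1 gives (6). ■

Drifting distributions are included. A sequence with path length $\ell=\frac12\sum_t\|q_{t+1}-q_t\|_1$ can be cut greedily into $S\le1+\ell$ segments on which $\sum_j\max_tq_t^j\le2$. Normalizing these maxima gives a schedule and at most doubles $V$.

**Corollary 1:** Let $\lambda=0$, and use singleton blocks with $D_b=D_\infty$. For every schedule,

$$
\mathbb ER(T)\le3CD_\infty\Bigg[\sum_{i=1}^d\sqrt{\sum_t\mathbb E\delta_{t,i}^2}+\frac1{N\sqrt K}\sum_{i=1}^d\sqrt{\sum_{t,j}\frac{\mathbb E(g_{t,i}^j)^2}{q_t^j}}+\frac WK\Bigg], \tag{9}
$$

where $W$ is the smaller of $\sum_i\big(\sum_{r,j}\sup_{g\in\mathcal G_r^j}g_i^2\big)^{1/2}$ and $\big(d\sum_{r,j}\sup_{g\in\mathcal G_r^j}\|g\|^2\big)^{1/2}$.

*Proof.* Balance $B(\eta)$ separately against each of the other three terms of (6), using $T_0\le2N/K$. For the second form of $W$, use equal weights. Then take the sum of the three weight vectors. ■

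To compare (9) with (1), take $S=1$. The first term in the bracket is at most $2dG_\infty\sqrt T$ when $\|g_t\|_\infty\le G_\infty$, and it involves only the full gradient. For the best $q$, the second is at most $\sqrt{dM}/(N\sqrt K)$ by Cauchy–Schwarz. The third is at most $L\sqrt{dN}/K$ for all $T$.

Inequality (15) of [1] omits the cross terms between draws, which contribute $(1-1/K)\|g_t\|^2$. Our proofs use no result of [1]. The next theorem shows that a term that does not decrease with $K$ is necessary, as are the other two terms of (9).

Let $\mathcal F=[-D/2,D/2]^d$, and let $a$ be a nonnegative $N\times d$ matrix. An adversary in the class $\mathcal C(a,S)$ secretly fixes at most $S$ segments and a permutation $\pi_r$ of the samples for each. It then adaptively plays convex losses with $|\partial_if_t^j|\le a_{\pi_r(j),i}$ for $t\in I_r$. Define $F(p)=\sum_i\big(\sum_ja_{ji}^2/p^j\big)^{1/2}$ and

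$$
\Lambda=\underbrace{\frac{\sqrt T}N\sum_{i,j}a_{ji}}_{\Lambda_1}+\underbrace{\frac{\sqrt T}{N\sqrt K}\inf_pF(p)}_{\Lambda_2}+\underbrace{\frac{\sqrt S}K\sum_i\Big(\sum_ja_{ji}^2\Big)^{1/2}}_{\Lambda_3}.
$$

**Theorem 3:** For all $a$, $S$, $K$ and $T\ge ST_0$, the minimax expected regret over $\mathcal C(a,S)$ lies between $D\Lambda/276$ and $6CD\Lambda$. AdaBeliefCS attains the upper bound without knowing $a$, $S$ or $T$. The lower bound holds for every learner that inspects at most $K$ sample losses per round, even if it knows these quantities.

Appendix A contains the proof.

The function $F$ also shows why the Euclidean target is inadequate. Let $N=d$, and let $a$ be diagonal with entries $1,d^{-3/2},\dots,d^{-3/2}$. Giving mass $1/2$ to the first sample and spreading the rest evenly yields $F\le2\sqrt2$. Sampling in proportion to the row norms minimizes Euclidean variance, but yields $F\ge(d-1)d^{-3/4}$. The corresponding quantity $\sqrt{dM/T}$ in (1) is at least $\sqrt d$ when the gradient bounds are attained.

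We finish with the doubly heavy-tailed model of [1], [5]. In this model, features $z^j$ are drawn before training, $|\partial_if_t^j|\le|z_i^j|$, and $\mathbb E(z_i^j)^2\le(ij)^{-\gamma}$ for some $\gamma\ge2$.

**Corollary 2:** In this model, under the conditions of Corollary 1,

$$
\mathbb ER(T)=O\Big(D_\infty\log(ed)\Big[\frac{\log(eN)}N\sqrt T+\frac1K\Big]\Big).
$$

*Proof.* Condition on the features and apply (9) with $S=1$ and $q^j=1/(jh)$, where $h=\sum_{j\le N}1/j$. By Jensen's inequality, coordinate $i$ contributes on average at most $2h\sqrt T/(Ni)$, $h\sqrt T/(Ni\sqrt K)$ and $\sqrt2/(Ki)$ to the three terms. Sum over $i$. ■

For comparison, Theorem 3 of [1] retains the term $O(d\sqrt T)$ in this model.

## V. Bandit Sampling for Strongly Convex Optimization

For $\lambda>0$, Algorithm 1 eventually takes steps of order $1/(\lambda t)$, as SAdam does. Suppose that $\|\nabla f_t^j\|\le L_j$ on $\mathcal F$, for unknown constants $L_j$ that are not all zero. Put

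$$
\bar L=\frac1N\sum_jL_j,\qquad\tilde L^2=\frac1N\sum_jL_j^2,\qquad s=\frac{N\bar L^2}{\tilde L^2}\in[1,N].
$$

The number $s$ is the effective number of informative samples.

**Theorem 4:** For any block partition, AdaBeliefCS satisfies

$$
\mathbb ER(T)\le\frac{2C}\lambda\Big[5\bar L^2\log(eT)+\frac{\tilde L^2}K\log(eT_0)\Big]. \tag{10}
$$

With a single block and $D_1=\operatorname{diam}\mathcal F$, the factor $\log(eT_0)$ may be replaced by $1+\log(1+2s)$.

*Proof.* Apply (6) with $S=1$ and $q^j\propto L_j$. Then $\|\delta_t\|\le2\bar L$ and $N^{-2}\sum_j\|g_t^j\|^2/q^j\le\bar L^2$. For every $\eta$, the two middle terms of (6) therefore total at most $5\bar L^2\log(eT)/\mu$. Also $U(\eta)\le\tilde L^2\log(eT_0)/(K\mu)$. Letting $\eta\to0$ proves (10).

For the second claim, strong convexity gives $\lambda\|x-y\|\le\|\nabla f_t(x)-\nabla f_t(y)\|\le2\bar L$, so $\mu D_1\le\bar L$. Take $\eta=\tilde L^2/(K\mu D_1^2)$. Then $\mu T_0/\eta\le2s$, and

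$$
B(\eta)+U(\eta)\le\frac{\tilde L^2}{K\mu}\Big(1+\log\Big(1+\frac{\mu T_0}\eta\Big)\Big).\qquad■
$$

Sampling now improves the coefficient of $\log T$ itself. For $K=1$, the standard coefficient under uniform sampling is of order $\tilde L^2/\lambda$, which is larger by the factor $N/s$. Neither term of the single-block bound can be improved in general.

**Theorem 5:** Let $d=1$ and $\mathcal F=[-\rho,\rho]$ with $\rho=\bar L/(2\lambda)$. Consider any learner that inspects at most $K$ sample losses per round.

1. For every $(L_j)$, some admissible losses force $\mathbb ER(T)\ge\frac{\bar L^2}{24\lambda}\log(T+1)$.
2. Suppose that $L_j=L$ on an unknown set of $s$ samples, that $L_j=0$ elsewhere, and that $T\ge T_0$. Then some admissible losses force $\mathbb ER(T)\ge\frac{\tilde L^2}{24\lambda K}\log(1+s/4)$.

Appendix B contains the proof. On the class in part 2, the minimax regret is therefore

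$$
\Theta\Big(\frac{\bar L^2}\lambda\log(eT)+\frac{\tilde L^2}{\lambda K}\log(1+s)\Big).
$$

**Corollary 3:** For $\lambda$-strongly convex losses in the doubly heavy-tailed model,

$$
\mathbb ER(T)=O\Big(\frac{\log^2(eN)}{\lambda N^2}\log(eT)+\frac{\log(eN)}{\lambda KN}\Big).
$$

*Proof.* Condition on the features and use (10) with $L_j=\|z^j\|$. Since $\mathbb EL_j^2\le2/j^2$, we have $\mathbb E\tilde L^2\le4/N$. Minkowski's inequality gives $\mathbb E\bar L^2\le2\log^2(eN)/N^2$. ■

For fixed $\lambda$, the coefficient of $\log T$ thus falls from order $d$ in Theorem 6 of [1] to order $\log^2(eN)/N^2$.

## VI. Bandit Sampling for Other Optimizers

Lemma 2 does not depend on how the charges arise, so it applies to other optimizers. Let $\Phi$ be a continuous, concave, nondecreasing function on positive semidefinite matrices, with $\Phi(0)=0$. Assume that $\Phi(X+Z)-\Phi(X)$ is nonincreasing in $X$ for each $Z\succeq0$. The bound of full-matrix AdaGrad [6], a multiple of $\operatorname{tr}X^{1/2}$, qualifies because $X^{-1/2}$ is operator decreasing.

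**Theorem 6:** Suppose that an optimizer guarantees $\sum_t\langle G_t,x_t-x\rangle\le\Phi(\sum_tG_tG_t^\top)$ for all inputs $(G_t)$ and all $x\in\mathcal F$. Run it on $\hat G_t$ with $K=1$ and Algorithm 2. Charge the drawn sample $\Phi(X_t)-\Phi(X_{t-1})$, where $X_t=\sum_{\tau\le t}\hat G_\tau\hat G_\tau^\top$. Fix a schedule and deterministic matrices with $g_t^j(g_t^j)^\top\preceq Z_r^j$ for $t\in I_r$. Then, for each fixed $x\in\mathcal F$,

$$
\mathbb E\sum_t\big(f_t(x_t)-f_t(x)\big)\le16\,\Phi\Big(\sum_{t,j}\frac{\mathbb E\,g_t^j(g_t^j)^\top}{N^2q_t^j}\Big)+40\,\Phi\Big(\sum_{r,j}Z_r^j\Big).
$$

*Proof.* By convexity and unbiasedness, the left side is at most $\mathbb E\Phi(X_T)$, the expected total charge. Because the increments of $\Phi$ are nonincreasing, the charges in any set $P$ of rounds total at most $\Phi(\sum_{t\in P}\hat G_t\hat G_t^\top)$. Apply this to both sums in Lemma 2.

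For the covered draws, the matrix has mean at most $8$ times the first argument of $\Phi$ above. For the maximizing draws, it is at most $4\sum_{r,j}Z_r^j$, since $p_t^j\ge1/(2N)$. Conclude with Jensen's inequality and $\Phi(cX)\le c\,\Phi(X)$ for $c\ge1$. ■

## VII. Conclusion and Future Work

Sampling by charges gives one regret bound for convex and strongly convex losses. It is minimax optimal up to absolute constants on the classes of Theorem 3 and of part 2 of Theorem 5.

Three questions remain. The first is how far the constants can be reduced. The second is whether $\Lambda_3$ is necessary against oblivious adversaries, since our construction for it is adaptive. The third is the exact $T$-independent term in the strongly convex case for a general vector $(L_j)$.

## VIII. Broader Impact

The results suggest that training can save gradient evaluations when a few samples carry most of the information. They are theoretical and concern convex losses. We report no experiments and make no claim about deep networks.

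## Appendix

### A. Proof of Theorem 3

*Upper bound.* Apply (9) with $q_t^j=p^{\pi_r(j)}$ on $I_r$, and use $|\delta_{t,i}|\le\frac2N\sum_ja_{ji}$.

*Lower bound.* Delete the zero columns of $a$. We give three random adversaries with linear losses, which force expected regret at least $D\Lambda_1/4$, $D\Lambda_2/16$ and $D\Lambda_3/256$. The largest of these is at least $D\Lambda/276$.

*The term $\Lambda_1$.* Let $g_{t,i}^j=a_{ji}y_{t,i}$ with independent uniform signs $y_{t,i}$. The learner's expected loss is zero. The best point has loss $-\frac D{2N}\sum_{i,j}a_{ji}|\sum_ty_{t,i}|$. Khintchine's inequality gives $\mathbb E|\sum_ty_{t,i}|\ge\sqrt T/2$, which proves the claim.

*A testing inequality.* The other two constructions use Assouad's method. Draw $\theta$ uniformly from $\{\pm1\}^d$ and compare with the point $-D\theta/2$. Put $X_{t,i}=\frac12+\theta_ix_{t,i}/D\in[0,1]$. Let $\kappa_i$ be the average over $\theta$ of the KL divergence between the laws of the learner's transcript under $\theta$ and under $\theta$ with coordinate $i$ flipped. Pairing these two vectors and using the inequalities of Pinsker and Jensen gives

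$$
\mathbb EX_{t,i}\ge\tfrac12\big(1-\sqrt{\kappa_i/2}\big). \tag{11}
$$

For $0\le\epsilon\le1/2$, the divergence between signs with means $\epsilon$ and $-\epsilon$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$.

*The term $\Lambda_2$.* Let $p$ minimize $F$ among distributions of the form $p^j=\frac12v^j+\frac1{2N}$, where $v$ is a distribution. Put

$$
\sigma_i^2=\sum_j\frac{a_{ji}^2}{p^j},\qquad\nu_j=\sum_i\frac{a_{ji}^2}{\sigma_i(p^j)^2}=-2\frac{\partial F}{\partial p^j}.
$$

First-order optimality gives $\max_j\nu_j=\sum_jv^j\nu_j\le2\sum_jp^j\nu_j=2F(p)$.

Let $g_{t,i}^j=a_{ji}y_{t,j,i}$. Given $\theta$, the signs are independent with means $\theta_i\epsilon_{ji}$, where

$$
\epsilon_{ji}=\frac{a_{ji}}{4p^j\sigma_i\sqrt{KT}}\le\frac1{4\sqrt{p^jKT}}\le\frac12.
$$

The last step uses $KT\ge N$. If sample $j$ is inspected $n^j$ times in total, the chain rule gives $\kappa_i\le4\sum_j\mathbb En^j\,\epsilon_{ji}^2$. Since $\sum_jn^j\le KT$,

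$$
\sum_i\sigma_i\kappa_i\le\frac1{4KT}\sum_j\mathbb En^j\,\nu_j\le\frac{F(p)}2.
$$

As $\sum_i\sigma_i=F(p)$, (11) and Cauchy–Schwarz give $\sum_i\sigma_i\mathbb EX_{t,i}\ge F(p)/4$. The expected regret is therefore at least

$$
\frac DN\sum_{t,i,j}a_{ji}\epsilon_{ji}\mathbb EX_{t,i}=\frac D{4N\sqrt{KT}}\sum_{t,i}\sigma_i\mathbb EX_{t,i}\ge\frac{D\Lambda_2}{16}.
$$

*The term $\Lambda_3$.* Use $S$ segments of length $\ell=\lceil N/(8K)\rceil$, and extend the last to time $T$ with zero losses. In each segment, assign the rows of $a$ to the samples by a fresh uniform permutation.

Let $\alpha_i^2=\sum_ja_{ji}^2$ and $\epsilon_{ji}=a_{ji}/(4\alpha_i\sqrt S)$. Given $\theta$, draw independent signs $y_{r,j,i}$ with means $\theta_i\epsilon_{ji}$. In segment $r$, the sample carrying row $j$ has gradient $(a_{ji}y_{r,j,i})_i$ up to and including the round in which it is first inspected. We call the row active during these rounds. Its loss is zero for the rest of the segment.

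The transcript is a function of the signs and of randomness independent of $\theta$ and the signs. Hence $\kappa_i\le4S\sum_j\epsilon_{ji}^2=1/4$, and (11) gives $\mathbb EX_{t,i}\ge1/4$.

Each newly inspected sample carries a uniformly random unseen row. In each of the $\ell$ rounds, a given row is therefore inactive with probability at most $K(\ell-1)/N\le1/8$. It follows that $\mathbb E[X_{t,i};\text{ row }j\text{ active}]\ge1/8$.

Conditional on $\theta$, the permutations and the past transcript, the signs of an active row are unobserved and keep their original law. The expected regret is thus at least

$$
\frac{DS\ell}{8N}\sum_{i,j}a_{ji}\epsilon_{ji}\ge\frac{D\sqrt S}{256K}\sum_i\alpha_i=\frac{D\Lambda_3}{256}.\qquad■
$$

### B. Proof of Theorem 5

For signs $y_t^j$, let $f_t^j(x)=\frac{\lambda L_j}{2\bar L}(x-\rho y_t^j)^2$. This loss is $L_j$-Lipschitz on $\mathcal F$, and $f_t$ is $\lambda$-strongly convex.

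Draw $\theta$ uniformly from $[-1,1]$. We use signs that are conditionally independent with mean $\theta$. After $n$ such signs are observed, the Beta posterior gives $\theta$ an expected posterior variance of $\frac2{3(n+2)}$. Also $\mathbb E(1-\theta^2)=2/3$.

*Part 1.* In each round, give all samples the same fresh sign. Comparing with the point $\rho\theta$,

$$
\mathbb ER(T)\ge\frac\lambda2\sum_t\mathbb E(x_t-\rho\theta)^2\ge\frac{\lambda\rho^2}3\sum_{t=1}^T\frac1{t+1}\ge\frac{\bar L^2}{24\lambda}\log(T+1).
$$

*Part 2.* Choose the set of $s$ informative samples uniformly. Give each of them its own sign, fixed for all time, and let $\bar y$ be the average of these signs. The regret in round $t$ is $\frac\lambda2(x_t-\rho\bar y)^2\ge0$. By the law of total variance, after $n$ signs are observed the expected posterior variance of $\bar y$ is

$$
\frac{(s-n)^2}{s^2}\cdot\frac2{3(n+2)}+\frac{2(s-n)}{3s^2}\ge\frac{2(s-n)}{3s(n+2)}. \tag{12}
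$$

Consider a round with $K(t-1)\le N/2$. By revealing extra samples, we may assume that exactly $K(t-1)$ distinct samples have been seen. Label the signs in order of discovery. By exchangeability, the number $n$ of informative samples seen is independent of $\theta$ and the signs, and it has mean $sK(t-1)/N\le s/2$.

The right side of (12) is convex in $n$, so its mean is at least $1/(3(2+sK(t-1)/N))$. There are at most $T_0\le T$ such rounds. Summing over them gives

$$
\mathbb ER(T)\ge\frac{\lambda\rho^2}6\int_0^{N/(2K)}\frac{du}{2+sKu/N}=\frac{N\bar L^2}{24\lambda sK}\log\Big(1+\frac s4\Big).
$$

Since $N\bar L^2/s=\tilde L^2$, this is the stated bound. In both parts, averaging yields a deterministic choice of losses. ■
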